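# Gradient Noise Solves the Two-Castle Problem: A Sharp Consensus Threshold for Medians and Trimmed Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-castle problem of Wu, Chen and Ling shows that decentralized optimization with the coordinate-wise median can stall in disagreement on a connected network without any attacker. That example uses exact gradients. We ask whether the obstruction survives gradient noise, and answer the question for Gaussian noise and all coordinate-wise medians and trimmed means with a positive self-weight. Every network, together with its Byzantine workers, has a sharp threshold on the ratio of data heterogeneity to noise. Below the threshold, the honest workers reach consensus under every attack. Above it, we determine the worst-case residual disagreement on quadratic costs exactly. Without Byzantine workers, the threshold is positive on every connected graph. On regular networks of large degree, noise lets the median tolerate a fraction of Byzantine neighbors proportional to the conductance, which can be as large as the square root of what spectral guarantees allow. We also bound the asymptotic learning error.

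**Index Terms.** Decentralized SGD, Byzantine attacks, median, trimmed mean, consensus, conductance.

## I. Introduction

In decentralized stochastic gradient descent (SGD), workers alternate local gradient steps with averaging over their neighbors. A single Byzantine worker can control an average, so it is natural to use a median or a trimmed mean instead. Wu, Chen and Ling [1] identified a drawback of this choice, the *two-castle problem*. If two groups hold different models and every worker sees a majority from its own group, then the median ignores all messages between the groups. This example motivates their guideline that an aggregation rule should have a small contraction constant, which excludes the median.

The example is deterministic, whereas the algorithm is stochastic. Moreover, in the attack-free non-i.i.d. experiment on a two-castle graph in [1, Table III], the median has a disagreement measure of only $6\times10^{-7}$. We therefore ask: *does the two-castle problem survive gradient noise, and if not, how much noise removes it?* We first review the related work.

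**Consensus with medians and trimmed means.** Without noise, these rules need much more than connectivity. Necessary and sufficient conditions for trimmed means are given in [2], [3], and median rules are studied in [4]–[6]. Roughly, the conditions forbid two disjoint groups that can each ignore the rest of the network. Such a condition is also assumed in [7], where noise is added for privacy.

**Byzantine-resilient decentralized stochastic optimization.** The analyses in [1], [8]–[10] treat robust aggregation as a small perturbation of linear averaging, and their tolerance is governed by a spectral gap. The practical rule of [9] tolerates a Byzantine weight of up to one quarter of the algebraic connectivity, which is within a factor of two of any guarantee stated in that parameter alone. In this line of work, noise only enlarges the error bounds. A different approach changes the algorithm by adding a total variation penalty [11], [12].

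**Useful noise.** The closest work is that of Chen *et al.* [13]. They show that, with a central server, injected noise moves the expected median toward the mean. Consensus is automatic in that setting. Noise is also known to merge clusters in the Hegselmann–Krause opinion model [14]. Our proofs draw on the theory of order-preserving maps that commute with translations [15], [16]. In particular, comparing growth rates after sending some coordinates to infinity has a deterministic precedent in [17].

Our contributions are the following.

- **C1)** For every network we identify a threshold $\gamma^*$. With heterogeneity $\delta$ and noise level $\sigma$, consensus holds under every attack when $\delta<\gamma^*\sigma$, and can fail when $\delta>\gamma^*\sigma$. The noiseless graph conditions correspond to $\gamma^*=\infty$. We compute $\gamma^*$ for the example of [1].
- **C2)** We prove that $\gamma^*>0$ on every connected Byzantine-free graph. Thus enough noise reduces the topological requirement of the median to that of the mean.
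- **C3)** On regular networks of large degree and conductance $\Phi$, we show that the median tolerates a Byzantine fraction of nearly $\Phi/(2+2\Phi)$, and that it can fail at fraction $\Phi$. We bound the resulting learning error.

## II. Byzantine-Resilient Decentralized SGD with Noisy Gradients

We follow the notation of [1]. The network is an undirected graph whose honest workers form a set $\mathcal N$ of size $N$. Honest worker $n$ has a set $\mathcal N_n$ of honest neighbors and has $B_n$ Byzantine neighbors. Write $\overline{\mathcal N}_n:=\mathcal N_n\cup\{n\}$ and $d_n:=|\overline{\mathcal N}_n|+B_n$. The goal is to minimize $f:=\frac1N\sum_{n\in\mathcal N}f_n$ over $\mathbb R^D$.

Fix integers $q_n$ with $B_n\le q_n\le(d_n-1)/2$. In each coordinate, the rule $\mathrm{TM}_n$ sorts its $d_n$ inputs, deletes $q_n$ from each end, and averages the rest. The choice $q_n=\lfloor(d_n-1)/2\rfloor$ gives the median. From a common initial point $x^0$, the honest workers run

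$$
\begin{aligned}
x_n^{k+\frac12}&=x_n^k-\alpha\big(\nabla f_n(x_n^k)-\sigma\xi_n^k\big),\\
x_n^{k+1}&=r\,x_n^{k+\frac12}+(1-r)\,\mathrm{TM}_n\big(x_n^{k+\frac12},\{\tilde x_{m,n}^{k+\frac12}\}_m\big).
\end{aligned}\tag{1}
$$

This is the generic aggregation form of [1] with self-weight $r\in(0,1)$. An honest neighbor $m$ sends $\tilde x_{m,n}^{k+1/2}=x_m^{k+1/2}$. A Byzantine neighbor sends an arbitrary vector, which may depend on the receiver and on all noise up to and including time $k$, but not on later noise.

**Assumption 1 (Gaussian noise).** We have $\sigma>0$, and the $\xi_n^k$ are independent standard Gaussian vectors.

The noise may be intrinsic or injected. Throughout, $\operatorname{sp}(y):=\max_n y_n-\min_n y_n$ is the spread of a vector, $\bar x^k$ is the average honest model, and

$$\kappa:=\sqrt{(1-r)/(1+r)}.$$

When we consider a single coordinate, $\xi^k$ denotes the vector of the workers' noises in that coordinate.

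## III. Castles and Their Erosion

### A. The Two-Castle Problem with Noise

The graph in [1, Section IV-B] consists of two triangles, and each worker also has two neighbors in the other triangle. Suppose that one triangle lies far above the other. An upper worker sees three nearby values and two much lower ones, so its median is the *smallest* of the three nearby values.

Without noise, those three values coincide and nothing moves. With noise, their minimum lies below their average by an amount of order $\alpha\sigma$. This has the same order in $\alpha$ as a gradient step. The discarded messages therefore exert a force that competes with the gradients, however small the step size is.

### B. Erosion Speed and Consensus Threshold

**Definition 1 (Castle).** A nonempty set $S\subseteq\mathcal N$ is a castle if $o_n:=|\mathcal N_n\setminus S|\le q_n$ for every $n\in S$.

Castles are the analogue of the cohesive sets in [5]. The set $\mathcal N$ is itself a castle.

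For $y\in\mathbb R^S$ and $n\in S$, let $Q_n^S(y)$ be the output of $\mathrm{TM}_n$ on the values $y_m$ with $m\in S\cap\overline{\mathcal N}_n$, together with $o_n$ copies of $-\infty$ and $B_n$ copies of $+\infty$. All the infinite inputs are deleted. Define

$$F^S(y):=ry+(1-r)Q^S(y).$$

This map describes a castle that lies far above the other honest workers while the attackers push it upward. It preserves the coordinate-wise order, commutes with adding constants, and commutes with multiplication by positive scalars. Hence it is nonexpansive in $\|\cdot\|_\infty$. Its entries lie between $\min y$ and $\max y$.

For a drift $g\in\mathbb R^S$, set

$$Y^0=0,\qquad Y^{k+1}=F^S(Y^k+\xi^k+g),\qquad M_k^S(g):=\max_{n\in S}Y_n^k. \tag{2}$$

Since $Y^k\le M_k^S(g)\mathbf 1$, the sequence $\mathbb EM_k^S(g)$ is subadditive. Fekete's lemma gives a finite limit

$$V^S(g):=\lim_{k\to\infty}\frac{\mathbb EM_k^S(g)}k=\inf_{k\ge1}\frac{\mathbb EM_k^S(g)}k. \tag{3}$$

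By nonexpansiveness, $M_k^S(g)$ is $k$-Lipschitz in $g$ and $\sqrt k$-Lipschitz in the Euclidean norm of the noise. Gaussian concentration therefore yields

$$\mathbb P\big(|M_k^S(g)-\mathbb EM_k^S(g)|\ge t\big)\le2e^{-t^2/(2k)}. \tag{4}$$

**Definition 2 (Erosion speed and threshold).** The erosion speed of a castle $S$ is $v(S):=-V^S(0)$. The consensus threshold is

$$\gamma^*:=\min\Big\{\tfrac12\big(v(S)+v(S')\big):\ S,S'\text{ are disjoint castles}\Big\},$$

with $\gamma^*:=\infty$ if there is no such pair.

The threshold does not depend on the costs, the dimension or the step size.

## IV. Consensus and Asymptotic Learning Error

We use three assumptions on the costs, which need not be convex.

**Assumption 2 (Smoothness).** Each $\nabla f_n$ is $L$-Lipschitz.

**Assumption 3 (Coordinate-wise heterogeneity).** For all $x$ and all $n,m\in\mathcal N$, we have $\|\nabla f_n(x)-\nabla f_m(x)\|_\infty\le2\delta$.

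**Assumption 4 (Lower boundedness).** We have $\inf f>-\infty$.

The outer variation bound of [1] implies Assumption 3 with $\delta=\delta_{\rm out}$.

**Theorem 1 (Consensus below the threshold).** *Let Assumptions 1–3 hold with $\delta<\gamma^*\sigma$. There are $c,C>0$, depending only on the network, the aggregation rules and $\delta/\sigma$, with the following property. Let $K\ge1$, $p\in(0,1)$ and $\alpha L\sqrt D\log(2KD/p)\le c$. Then, under any attack, with probability at least $1-p$,*

$$\max_{k\le K}\ \max_{n,m\in\mathcal N}\|x_n^k-x_m^k\|_\infty\le C\alpha\sigma\log(2KD/p).$$

The proof is in Section VI. With the usual step size $\alpha\propto K^{-1/2}$, the disagreement measure $\frac1N\sum_n\|x_n^k-\bar x^k\|^2$ is $O(K^{-1}\log^2K)$ with high probability. Up to logarithms, this is the order that [1] obtains in expectation for rules with a small contraction constant.

The next theorem shows that $\gamma^*$ cannot be replaced by a larger number on any network.

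**Theorem 2 (Exact residual disagreement).** *Let Assumption 1 hold, let $D=1$, and let $f_n(x)=\frac\mu2(x-z_n)^2$ with $\mu>0$. Let $\Gamma(\alpha)$ be the supremum of*

$$\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\operatorname{sp}(x^k)$$

*over all attacks and all $z$ satisfying Assumption 3, that is, $\mu\operatorname{sp}(z)\le2\delta$. Then*

$$\inf_{0<\alpha<1/\mu}\Gamma(\alpha)=\lim_{\alpha\to0}\Gamma(\alpha)=\frac2\mu\,(\delta-\gamma^*\sigma)_+ .$$

The proof is in Appendix A. The formula is a soft threshold, as a total variation penalty would produce, although (1) contains no penalty.

To describe what the workers learn, define

$$\beta(\gamma):=\sup\Big\{V^{\mathcal N}(g):\ \textstyle\sum_ng_n=0,\ \operatorname{sp}(g)\le2\gamma\Big\}.$$

**Theorem 3 (Asymptotic learning error).** *Let Assumptions 1–4 hold with $\delta<\gamma^*\sigma$, and let $\alpha=\alpha_0/\sqrt K$ for a fixed $\alpha_0>0$. As $K\to\infty$, with probability $1-o(1)$,*

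$$\frac1K\sum_{k<K}\|\nabla f(\bar x^k)\|^2\le D\sigma^2\beta(\delta/\sigma)^2+o(1).$$

*Both $o(1)$ terms are uniform over attacks.*

The proof is in Appendix B. Monotonicity always gives $\beta(\gamma)\le2\gamma-v(\mathcal N)$, and Theorem 5 gives a sharper bound.

**Remark 1.** These results are consistent with the impossibility theorem of [2]. That theorem requires every update to stay in the convex hull of the previous honest values, which a stochastic gradient step does not do.

## V. Networks with a Positive Threshold

### A. Connectivity Suffices without Byzantine Workers

**Theorem 4 (Every proper castle erodes).** *If the network is connected and has no Byzantine workers, then $v(S)>0$ for every castle $S\ne\mathcal N$. Consequently, $\gamma^*>0$ and $v(\mathcal N)=0$.*

The proof is in Appendix C. In particular, when the local costs are identical, any positive noise level gives consensus and zero asymptotic learning error on every such network.

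The speed is explicit when $S$ is a clique whose members share the same $d_n,q_n,o_n$ and $B_n$. In that case all the $Q_n^S$ equal one function $Q$. Put $\eta^0=\xi^0$ and $\eta^{k+1}=r\eta^k+\xi^{k+1}$. Induction in (2) with $g=0$ gives

$$Y^k+\xi^k=\eta^k+(1-r)\sum_{i<k}Q(\eta^i)\,\mathbf 1.$$

The entries of $\eta^i$ are independent centered Gaussians whose variance tends to $1/(1-r^2)$. Hence, for a standard Gaussian vector $\zeta$,

$$v(S)=-\kappa\,\mathbb EQ(\zeta). \tag{5}$$

**Example 1.** In the six-worker graph of [1], each member of a castle has at least two neighbors inside it. Two disjoint castles are therefore two triangles, and $Q(\zeta)=\min(\zeta_1,\zeta_2,\zeta_3)$. By (5),

$$\gamma^*=\frac3{2\sqrt\pi}\sqrt{\frac{1-r}{1+r}}.$$

The costs $(x-z_1)^2$ and $(x-z_2)^2$ used in [1] are, up to translation, the extremal costs in the proof of Theorem 2. As $\alpha\to0$, the long-run expected spread in that example thus tends to $(|z_1-z_2|-\gamma^*\sigma)_+$.

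### B. Conductance Controls the Byzantine Tolerance

Now suppose that $N\ge2$, that all workers use the median, and that $d_n=d$ and $B_n\le\varepsilon d$ for all $n$. Define

$$\Phi:=\min_{U\subseteq\mathcal N,\ 0<|U|\le N/2}\frac{e(U,\mathcal N\setminus U)}{d\,|U|},\qquad \nu:=4\sqrt{\frac{\log(2N)}d},\qquad\hat\varepsilon:=\varepsilon+3\nu,$$

where $e(\cdot,\cdot)$ counts edges. Note that $\Phi\le1$.

**Theorem 5 (Threshold and bias of the median).**

*(a) If $\hat\varepsilon<\Phi/(2+2\Phi)$, then*

$$\gamma^*\ge\kappa\sqrt{\frac\pi8}\Big(\Phi-\frac{2\hat\varepsilon}{1-2\hat\varepsilon}\Big)>0.$$

*(b) If $\gamma\ge0$ and $\gamma/\kappa+\hat\varepsilon\le\Phi/32$, then, for an absolute constant $C$,*

$$\beta(\gamma)\le C\Big(\kappa\hat\varepsilon+\frac{\gamma^3}{\kappa^2\Phi^2}\Big).$$

The proof is in Appendix D. In the error $\sigma\beta(\delta/\sigma)$, the first term grows with the noise and the second decreases with it. Balancing them gives the following corollary.

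**Corollary 1.** *There are absolute constants $c,C>0$ such that the following holds. Let Assumptions 1–4 hold with $\delta>0$, let $\hat\varepsilon\le c\Phi$, and let $\sigma=\delta/(\kappa\Phi^{2/3}\hat\varepsilon^{1/3})$. Then $\delta<\gamma^*\sigma$, and the asymptotic learning error in Theorem 3 is at most $CD\delta^2(\hat\varepsilon/\Phi)^{4/3}$.*

Indeed, $\gamma=\delta/\sigma$ satisfies $\gamma/\kappa=\Phi(\hat\varepsilon/\Phi)^{1/3}$. Both parts of Theorem 5 apply when $c$ is small, and the two terms in (b) are equal.

**Example 2.** Join two cliques of size $m$ by an $o$-regular bipartite graph, where $1\le o\le m/2$. The algebraic connectivity is $2o$, so the cut between the cliques is optimal and $\Phi=o/d$. Give every worker $o$ Byzantine neighbors, so that $\varepsilon=\Phi$. Both cliques are castles, and their function $Q$ is odd. By (5), $\gamma^*\le0$. Apart from the term $\nu$, the tolerance in Theorem 5(a) is therefore optimal for the median within a factor $2+2\Phi$.

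**Example 3.** Let $\lambda d$ be the algebraic connectivity of the honest graph. With unit weights, the practical rule of [9] is guaranteed to work for $\varepsilon<\lambda/4$. Cheeger's inequalities give $\Phi^2/2\le\lambda\le2\Phi$. Place the honest workers on a ring, join each to its $\Theta(d)$ nearest honest workers, and put $\ell=N/d$. Then $\Phi=\Theta(1/\ell)$ and $\lambda=\Theta(1/\ell^2)$. Long arcs are castles, so the noiseless median can fail even without an attack. With enough noise, and with $d$ at least a large multiple of $\ell^2\log N$, it tolerates $\varepsilon=\Theta(1/\ell)$. The spectral condition allows only $\Theta(1/\ell^2)$.

**Remark 2.** The comparison in Example 3 concerns tolerance. The bounds of [9] are explicit at finite times and need no condition on the degree. Our constants in Theorem 1 are not explicit, and our learning error carries a factor $D$.

## VI. Proof of Theorem 1

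Write $F:=F^{\mathcal N}$. Call a sequence $y^k\in\mathbb R^{\mathcal N}$ *admissible with drifts $g^k$* if

$$-F(-z^k)\le y^{k+1}\le F(z^k),\qquad z^k:=y^k+\xi^k+g^k.$$

Replacing all Byzantine messages by $+\infty$ can only raise a trimmed mean, and replacing them by $-\infty$ can only lower it. Thus, for each coordinate $j$ of (1), the sequence

$$y_n^k=\frac{[x_n^k]_j}{\alpha\sigma}\quad\text{is admissible with}\quad g_n^k=-\frac{\partial_jf_n(x_n^k)}\sigma. \tag{6}$$

If $y$ is admissible, then so is $-y$, with the noise and the drifts negated. Every admissible sequence satisfies

$$\operatorname{sp}(y^{k+1})\le\operatorname{sp}(y^k)+\operatorname{sp}(\xi^k)+\operatorname{sp}(g^k). \tag{7}$$

**Lemma 1 (A large spread decreases).** *Let $\gamma'<\gamma^*$ be real. There are $T$, $R_0$ and functions $Z_U$ of $\xi^0,\dots,\xi^{T-1}$, indexed by the nonempty proper subsets $U$ of $\mathcal N$, with the following properties. Each $|Z_U|$ has all exponential moments, and $\mathbb EZ_U\le-2\gamma'T$. Every admissible sequence with $\operatorname{sp}(y^0)\ge R_0$ satisfies, pathwise,*

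$$\operatorname{sp}(y^T)\le\operatorname{sp}(y^0)+Z_U+\sum_{k<T}\operatorname{sp}(g^k)$$

*for a set $U$ determined by $y^0$.*

*Proof.* Run the recursion $Y^{k+1}=F(Y^k+\xi^k)$ from the vector that equals $0$ on $U$ and $-h$ elsewhere. Let $M_T^{U,h}(\xi)$ be its largest entry at time $T$. The map $F$ extends continuously to $[-\infty,\infty)^{\mathcal N}$, so $M_T^{U,h}$ decreases to $M_T^{U,\infty}$ as $h\to\infty$. Also,

$$-h-\sum_{k<T}\|\xi^k\|_\infty\le M_T^{U,h}\le\sum_{k<T}\|\xi^k\|_\infty. \tag{8}$$

Consider $h=\infty$. Since $0<r<1$, an entry is finite after a step exactly when it was finite before the step and at most $q_n$ of its honest neighbors were at $-\infty$. The set of finite entries therefore shrinks deterministically. After $N$ steps it is a fixed set $U^\circ\subseteq U$, which is either empty or a castle.

If $U^\circ$ is empty, then $M_T^{U,\infty}=-\infty$ for $T\ge N$. Otherwise, the finite entries evolve by $F^{U^\circ}$ from time $N$ onward, starting below $\sum_{k<N}\|\xi^k\|_\infty$. In that case (3) gives

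$$\limsup_{T\to\infty}\frac{\mathbb EM_T^{U,\infty}}T\le-v(U^\circ).$$

The sets $U^\circ$ and $(U^c)^\circ$ are disjoint, and there are finitely many sets $U$. By Definition 2, we can fix $T$ such that, for all $U$,

$$\mathbb EM_T^{U,\infty}+\mathbb EM_T^{U^c,\infty}<-2\gamma'T.$$

By monotone convergence and the upper bound in (8), the same inequalities hold for some finite $h>0$. Set $Z_U:=M_T^{U,h}(\xi)+M_T^{U^c,h}(-\xi)$ and $R_0:=Nh$. The moment claims follow from (8) and the symmetry of the noise.

Suppose that $\operatorname{sp}(y^0)\ge R_0$. Then two consecutive sorted entries of $y^0$ differ by at least $h$. Let $U$ be the set above this gap. We have $y_n^0\le\max y^0-h$ outside $U$, so monotonicity gives

$$\max y^T\le\max y^0+M_T^{U,h}(\xi)+\sum_{k<T}\max g^k.$$

Apply the same argument to $-y$ and $U^c$, and add the two inequalities. ∎

The next step is a standard exponential drift argument [18].

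**Lemma 2 (Exponential moment of the spread).** *Let $0\le\gamma<\gamma^*$. There are $\theta,C_0>0$ such that $\sup_k\mathbb Ee^{\theta\operatorname{sp}(y^k)}\le C_0$ for every admissible sequence with $\operatorname{sp}(y^0)=0$, $\operatorname{sp}(g^k)\le2\gamma$, and $y^k$ independent of $(\xi^i)_{i\ge k}$.*

*Proof.* Apply Lemma 1 with $\gamma'\in(\gamma,\gamma^*)$. Each $Z_U+2\gamma T$ has negative mean. Hence, for a small $\theta>0$,

$$a:=\max_U\mathbb Ee^{\theta(Z_U+2\gamma T)}<1.$$

Condition on $y^{iT}$. Use Lemma 1 if its spread is at least $R_0$, and (7) otherwise. For a constant $C_1$, this gives

$$\mathbb Ee^{\theta\operatorname{sp}(y^{(i+1)T})}\le a\,\mathbb Ee^{\theta\operatorname{sp}(y^{iT})}+C_1.$$

The moment is thus bounded at multiples of $T$, and (7) covers the intermediate times. ∎

We now prove Theorem 1. Fix $\gamma\in(\delta/\sigma,\gamma^*)$ and take $\theta,C_0$ from Lemma 2. Put $t:=C\log(2KD/p)$, where $C$ depends only on $\theta,C_0$ and is large enough that $KDC_0e^{-\theta t}\le p$. Put $c:=2(\gamma-\delta/\sigma)/C$.

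Let $\tau$ be the first time at which one of the $D$ sequences (6) has spread greater than $t$. For $k<\tau$, Assumptions 2 and 3 give

$$\operatorname{sp}(g^k)\le2\delta/\sigma+L\sqrt D\,\alpha t\le2\gamma.$$

From time $\tau$ onward, replace the dynamics in each coordinate by $y^{k+1}=F(y^k+\xi^k)$. This does not change $\tau$, and Lemma 2 applies to the modified sequences. Markov's inequality and a union bound give $\mathbb P(\tau\le K)\le KDC_0e^{-\theta t}\le p$. ∎

## VII. Conclusions

Under Gaussian gradient noise, two castles can remain apart only when the heterogeneity overcomes their erosion. This gives a sharp consensus threshold for medians and trimmed means on every network. It also shows that a small contraction constant is not necessary for consensus in the stochastic setting. The proofs rely on monotonicity and on a positive self-weight. The geometric median, Krum, the case $r=0$ and state-dependent noise remain open.

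## Appendix A. Proof of Theorem 2

Put $a:=1-\alpha\mu\in(0,1)$.

**Lower bound.** We may assume $\gamma^*<\infty$. Let $S,S'$ attain the minimum in Definition 2. Set $z_n=\delta/\mu$ on $S$ and $z_n=-\delta/\mu$ elsewhere. The attackers send the largest honest half-step value to the members of $S$, and the smallest to all other workers.

Since $B_n\le q_n$, sending the largest honest value has the same effect as sending $+\infty$. Hence $x^{k+1}|_S\ge F^S(x^{k+1/2}|_S)$. With $P_k:=\max_{n\in S}x_n^k$, every $n\in S$ satisfies

$$x_n^{k+\frac12}\ge x_n^k+\alpha\sigma\xi_n^k+\alpha(\delta-\mu P_k).$$

The last term is common to all members of $S$. Induction and comparison with (2) give

$$P_K\ge x^0+\alpha\sigma M_K^S(0)+\alpha\sum_{k<K}(\delta-\mu P_k).$$

The sequence $\mathbb E|P_K|$ is bounded, because $\|x^{k+1}\|_\infty\le a\|x^k\|_\infty+\alpha\delta+\alpha\sigma\|\xi^k\|_\infty$. Taking expectations and dividing by $K$, we obtain

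$$\liminf_{K\to\infty}\frac1K\sum_{k<K}\mathbb EP_k\ge\frac{\delta-\sigma v(S)}\mu.$$

By symmetry, the same bound holds for $-\min_{n\in S'}x_n^k$, with $v(S')$ in place of $v(S)$. Adding the two gives $\Gamma(\alpha)\ge2(\delta-\gamma^*\sigma)/\mu$. Also $\Gamma(\alpha)\ge0$.

**Upper bound.** Fix a real $\gamma'<\gamma^*$ and take $T,R_0,Z_U$ from Lemma 1. Implied constants below are uniform over $z$, attacks and small $\alpha$.

Let $y^k=x^k/(\alpha\sigma)$ and $g=\mu z/\sigma$. By positive homogeneity, the sequence $a^{-k}y^{iT+k}$, $0\le k\le T$, is admissible with drifts

$$\tilde g^k=a^{-k-1}g+(a^{-k-1}-1)\xi^{iT+k}.$$

These drifts depend on the noise, which is allowed because Lemma 1 holds pathwise. Write $s_i:=\operatorname{sp}(y^{iT})$. If $s_i\ge R_0$, then $0\le s_{i+1}\le a^T(s_i+X)$, where $X:=Z_U+\sum_{k<T}\operatorname{sp}(\tilde g^k)$. Conditionally on $y^{iT}$, the variable $X$ has second moment $O(1)$ and mean at most a nonnegative number

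$$b=2T(\delta/\sigma-\gamma')_++O(\alpha).$$

If $s_i<R_0$, then (7) shows that $s_{i+1}$ has conditional second moment $O(1)$. Thus $m_i:=(\mathbb Es_i^2)^{1/2}$ satisfies

$$m_0=0,\qquad m_{i+1}^2\le a^{2T}m_i^2+2bm_i+C_1.$$

By induction, $m_i$ is at most the positive root of $(1-a^{2T})m^2=2bm+C_1$. Since $1-a^{2T}\sim2T\alpha\mu$,

$$\alpha\sigma m_i\le\frac{2\alpha\sigma b}{1-a^{2T}}+\alpha\sigma\sqrt{\frac{C_1}{1-a^{2T}}}=\frac2\mu(\delta-\gamma'\sigma)_++O(\sqrt\alpha).$$

By (7), intermediate times add only $O(\alpha)$ to $\mathbb E\operatorname{sp}(x^k)$. Let $\alpha\to0$ and then $\gamma'\uparrow\gamma^*$. ∎

## Appendix B. Proof of Theorem 3

Write $\beta=\beta(\delta/\sigma)$, and divide time into blocks of length $T=\lceil\log^2K\rceil$. Implied constants do not depend on $K$, the block or the attack. By Theorem 1 and Gaussian tail bounds, with probability $1-o(1)$,

$$\|x_n^k-\bar x^k\|=O(\alpha\log K),\qquad\|\xi_n^k\|=O(\log K) \tag{9}$$

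for all $n$ and all $k\le K+T$. We work on this event.

**Movement within a block.** Each aggregated coordinate lies between the honest half-step extremes. Hence

$$\bar x^{k+1}=\bar x^k-\alpha\nabla f(\bar x^k)+O(\alpha\log K).$$

Consider a block starting at $k_0$, and put $G:=\|\nabla f(\bar x^{k_0})\|$. Since $\alpha LT\to0$, the discrete Gronwall inequality gives, throughout the block,

$$\|x_n^k-\bar x^{k_0}\|=O\big(\alpha T(G+\log K)\big)=o(1)(1+G). \tag{10}$$

**Displacement over a block.** Fix a coordinate $j$, and define

$$g_n:=\big(\partial_jf(\bar x^{k_0})-\partial_jf_n(\bar x^{k_0})\big)/\sigma.$$

This vector is determined before the block and lies in the compact set that defines $\beta$. By (10), the drifts in (6) equal $g_n-\partial_jf(\bar x^{k_0})/\sigma$ up to an error $o(1)(1+G)$. Monotonicity gives

$$\max y^{k_0+T}\le\max y^{k_0}+M_T^{\mathcal N}(g)-T\,\partial_jf(\bar x^{k_0})/\sigma+o(T)(1+G),$$

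where $M_T^{\mathcal N}(g)$ is computed with the noise of the block.

The functions $g\mapsto\mathbb EM_T^{\mathcal N}(g)/T$ are $1$-Lipschitz, so the convergence in (3) is uniform on compact sets. Apply (4) conditionally on the past, with $t=T^{7/8}$. It shows that $M_T^{\mathcal N}(g)\le T(\beta+o(1))$ except with probability $o(1/K)$.

The same argument applies to $-y$. Take a union bound over signs, coordinates and blocks. Since $\operatorname{sp}(y^{k_0})=o(T)$ by (9), every block satisfies

$$\bar x^{k_0+T}=\bar x^{k_0}-\alpha T\big(\nabla f(\bar x^{k_0})+e\big),\qquad\|e\|\le\sqrt D\,\sigma\beta+o(1)(1+G).$$

**Descent.** Once $\alpha TL\le1$, smoothness implies

$$f(\bar x^{k_0+T})\le f(\bar x^{k_0})-\frac{\alpha T}2\big(G^2-\|e\|^2\big).$$

Here $\|e\|^2\le D\sigma^2\beta^2+o(1)(1+G^2)$. Sum over the $\lceil K/T\rceil$ blocks, and use Assumption 4 and $\alpha K\to\infty$. The average of $G^2$ over the blocks is then at most $D\sigma^2\beta^2+o(1)$. By (10), the same bound holds for the average over all times. ∎

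## Appendix C. Proof of Theorem 4

Without Byzantine workers, $F^{\mathcal N}$ is odd. Thus $\mathbb EY^k=0$ in (2) when $S=\mathcal N$ and $g=0$. If $\gamma^*>0$, then Lemma 2 shows that $\mathbb EM_k^{\mathcal N}(0)$ is bounded, so $v(\mathcal N)=0$.

It remains to prove that $v(S)>0$ for every castle $S\neq\mathcal N$. We use induction on $N$, simultaneously for all valid trimming parameters. For $N=1$ there is nothing to prove.

The map $F^S$ acts separately on the connected components of $S$, and each component is a castle. By (4), $v(S)$ is the smallest of their speeds. We may therefore assume that $S$ is connected.

**A symmetric comparison system.** Regard the subgraph induced by $S$ as a network in its own right, with $\hat d_n=d_n-o_n$ and $\hat q_n=q_n-o_n$. These parameters satisfy $0\le\hat q_n\le(\hat d_n-1)/2$. Let $\hat F$ be its aggregation map.

Among the $\hat d_n$ finite inputs, $F^S$ averages the ranks $\hat q_n+1,\dots,\hat d_n-q_n$. The map $\hat F$ averages these ranks and the next $o_n$ higher ones. Hence $F^S\le\hat F$. Since the original network is connected, some $n^*\in S$ has $o_{n^*}>0$. The inequality is strict at $n^*$ whenever the inputs are distinct.

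Let $Y^k$ and $\hat Y^k$ follow the two maps with the same noise and zero drift. If $\hat Y^0=0$, then oddness, the induction hypothesis and Lemma 2 give

$$\mathbb E\hat Y^k=0,\qquad\mathbb E\operatorname{sp}(\hat Y^k)\le C_1\quad\text{for all }k. \tag{11}$$

**Strict inequality spreads.** Start both systems at an arbitrary $y$, and put $T=|S|$ and $W(y):=\min_n(\hat Y_n^T-Y_n^T)\ge0$. After one step, $\hat Y_{n^*}^1>Y_{n^*}^1$ almost surely. Since $r>0$, a strict inequality at a worker persists.

Suppose that the inequality is strict at $m$ at time $k$, and let $n\in S$ be a neighbor of $m$. With positive conditional probability, the entries of $\hat Y^k+\xi^k$ are distinct and entry $m$ is retained by $\hat F$ at $n$. On this event, lowering entry $m$ strictly lowers the output, so

$$\hat Y_n^{k+1}>\hat F(Y^k+\xi^k)_n\ge Y_n^{k+1}.$$

Connectedness now gives $\mathbb P(W(y)>0)>0$. The function $\mathbb EW(y)$ is therefore positive. It is also Lipschitz and unchanged by adding constants to $y$. By compactness, it is at least some $c_1>0$ whenever $\operatorname{sp}(y)\le2C_1$.

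**The gap grows linearly.** Start both systems at $0$, and let $w_i:=\min_n(\hat Y_n^{iT}-Y_n^{iT})$. Since $Y^{iT}\le\hat Y^{iT}-w_i\mathbf 1$, monotonicity gives $w_{i+1}\ge w_i+W(\hat Y^{iT})$, where $W$ uses the next $T$ noise vectors.

By (11), $\operatorname{sp}(\hat Y^{iT})\le2C_1$ with probability at least $1/2$. Hence $\mathbb Ew_i\ge c_1i/2$, and

$$\mathbb EM_{iT}^S(0)\le\mathbb E\max\hat Y^{iT}-\mathbb Ew_i\le C_1-c_1i/2.$$

Thus $v(S)\ge c_1/(2T)>0$. ∎

## Appendix D. Proof of Theorem 5

For a standard Gaussian scalar $\zeta$, let $\Psi(t):=\mathbb E\operatorname{sign}(t+\zeta)$. This function is odd, and $\Psi'(t)=c_0e^{-t^2/2}$ with $c_0=\sqrt{2/\pi}$. We use Lemmas 3 and 4 of Appendix E.

**Part (a).** Let $S,S'$ be disjoint castles, labeled so that $|S|\le N/2$.

Put $A=\Phi-\nu$. Let $a_n=A$ on $S$ and $a_n=-A|S|/(N-|S|)$ elsewhere. Take $u=u(a)$ from Lemma 3, and put $t=(\Phi-\varepsilon-2\nu)/c_0\in[0,2]$. For $n\in S$, the bounds $\Psi\ge-1$ and $\Psi'\le c_0$ give

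$$\sum_{m\in S\cap\overline{\mathcal N}_n}\Psi(u_m-u_n+t)-o_n+B_n\le(-A+c_0t+\varepsilon)d=-\nu d.$$

Lemma 4 with $t_n=-t$ and $g=0$ yields

$$v(S)\ge\kappa(t-\nu)\ge\kappa(\Phi-\hat\varepsilon)/c_0.$$

For $S'$, take $u=0$ and $t_n=t':=(\varepsilon+\nu)/\big(c_0(1-2\varepsilon-\nu)\big)\in[0,2]$. Log-concavity of the Gaussian tail gives $1-\Psi(t')\le e^{-c_0t'}\le1/(1+c_0t')$, so $\Psi(t')\ge(\varepsilon+\nu)/(1-\varepsilon)$. The left side of (15) is then at most $-(d-B_n)\Psi(t')+B_n\le-\nu d$. Lemma 4 yields

$$v(S')\ge-\kappa(t'+\nu)\ge-\frac{\kappa\hat\varepsilon}{c_0(1-2\hat\varepsilon)}.$$

Averaging the two bounds proves (a), since $1/(2c_0)=\sqrt{\pi/8}$.

**Part (b).** Let $\sum_ng_n=0$ and $\operatorname{sp}(g)\le2\gamma$. Put

$$h=g/\kappa,\qquad H=2\gamma/\kappa,\qquad e=\varepsilon+\nu,\qquad A=4(e+H).$$

Then $\|h\|_\infty\le H$ and $A\le\Phi/4\le\Phi-\nu$. We construct the vectors required by Lemma 4 through a fixed point on

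$$\mathcal K:=\Big\{a\in\mathbb R^{\mathcal N}:\ \textstyle\sum_na_n=0,\ \|a\|_\infty\le A\Big\}.$$

For $a\in\mathcal K$, let $u=u(a)$ and $\Delta_{nm}=u_m-u_n$, and define

$$G_n(t):=\frac1d\sum_{m\in\overline{\mathcal N}_n}\big[\Psi(\Delta_{nm})-\Psi(\Delta_{nm}-t)\big].$$

Each $G_n$ is strictly increasing and $1$-Lipschitz, with $G_n(0)=0$. For $|t|\le A$, we have $1-e^{-(\Delta-t)^2/2}\le\min(1,\Delta^2)+A^2$. Also $|\overline{\mathcal N}_n|\ge(1-\varepsilon)d$. By (14), whenever all $|t_n|\le A$, we can therefore write

$$G_n(t_n)=c_0t_n(1-\omega_n),\quad0\le\omega_n\le1,\quad\bar\omega:=\frac1N\sum_n\omega_n\le\varepsilon+\frac{4A^2}{\Phi^2}\le\frac12. \tag{12}$$

The average of $G_n(w-h_n)$ over $n$ is nonpositive at $w=-H$. At $w=3e+H$, it is at least $3c_0e/2>e$ by (12). It therefore equals $e$ at a unique $w\in[-H,3e+H]$, which depends continuously on $a$.

Set $t_n=w-h_n$ and $a_n'=e-G_n(t_n)$. Then $\sum_na_n'=0$, $|t_n|\le3e+2H$ and $|a_n'|\le A$. Thus $a\mapsto a'$ maps $\mathcal K$ continuously into itself, and Brouwer's theorem gives a fixed point. At this point, (13) implies

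$$\frac1d\sum_{m\in\overline{\mathcal N}_n}\Psi(\Delta_{nm}-t_n)=-a_n-G_n(t_n)=-\varepsilon-\nu.$$

Lemma 4 applies with $S=\mathcal N$ and gives $V^{\mathcal N}(g)\le\kappa(w+\nu)$.

Finally, average (12) and use $\sum_nh_n=0$. This gives $w(1-\bar\omega)\le e/c_0+H\bar\omega$. Since $e,H\le\Phi\le1$,

$$w\le3e+2H\Big(\varepsilon+\frac{64(e+H)^2}{\Phi^2}\Big)\le C\Big(e+\frac{H^3}{\Phi^2}\Big).$$

Substituting $H=2\gamma/\kappa$ proves (b). ∎

## Appendix E. Auxiliary Lemmas

Both lemmas use the setting of Section V-B. Since $B_n<d/2$, we have $d\le2N$. Hence $\nu\ge(2N)^{-1/2}\ge1/N$.

**Lemma 3 (A nonlinear Poisson equation).** *Let $\sum_na_n=0$ and $\|a\|_\infty\le A\le\Phi-\nu$. There is a unique $u=u(a)$ with $\sum_nu_n=0$ and*

$$\frac1d\sum_{m\in\mathcal N_n}\Psi(u_n-u_m)=a_n\quad\text{for all }n\in\mathcal N. \tag{13}$$

*It depends continuously on $a$ and satisfies $\operatorname{sp}(u)\le N^3$. If also $A\le\Phi/3$, then*

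$$\frac1{Nd}\sum_n\sum_{m\in\mathcal N_n}\min\{1,(u_n-u_m)^2\}\le\frac{3A^2}{\Phi^2}. \tag{14}$$

*Proof.* Write $\sum_E$ for a sum over the at most $Nd/2$ honest edges, and $\Delta$ for the difference of $u$ across an edge. Let $m_u$ be a median of $u$. Integrating the definition of $\Phi$ over the level sets above and below $m_u$ gives

$$\langle a,u\rangle\le A\sum_n|u_n-m_u|\le\frac bd\sum_E|\Delta|,\qquad b:=\frac A\Phi\le1-\nu.$$

Let $\phi(t):=\mathbb E|t+\zeta|$. This function is strictly convex, with $\phi'=\Psi$, $\phi(t)\ge|t|$ and $\phi(0)<1$. Therefore

$$\mathcal J(u):=\frac1d\sum_E\phi(\Delta)-\langle a,u\rangle\ge\frac\nu d\sum_E|\Delta|.$$

The honest graph is connected because $\Phi>0$. Modulo constants, $\mathcal J$ is thus coercive and strictly convex, and (13) is its optimality condition. Since $\mathcal J(0)\le N/2$, the minimizer satisfies

$$\operatorname{sp}(u)\le\sum_E|\Delta|\le\frac{Nd}{2\nu}\le N^3.$$

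Boundedness and uniqueness imply continuity in $a$.

Multiply (13) by $u_n$ and sum over $n$ to get $\sum_E\Delta\Psi(\Delta)\le b\sum_E|\Delta|$. Put $\chi(t):=\min(t^2,|t|)$. Concavity of $\Psi$ on $[0,\infty)$ and $\Psi(1)>2/3$ give $t\Psi(t)\ge\frac23\chi(t)$. If $b\le1/3$, then also $b|t|\le\frac13\chi(t)+b^2$. Hence $\sum_E\chi(\Delta)\le3b^2Nd/2$, which implies (14). ∎

**Lemma 4 (A bound on the speed).** *Let $S$ be a castle, and let $g,u,t\in\mathbb R^S$ satisfy $\operatorname{sp}(u)\le N^3$, $\|t\|_\infty\le2$ and*

$$\sum_{m\in S\cap\overline{\mathcal N}_n}\Psi(u_m-u_n-t_n)-o_n+B_n\le-\nu d\quad\text{for all }n\in S. \tag{15}$$

*Then $V^S(g)\le\max_{n\in S}(g_n+\kappa t_n)+\kappa\nu$.*

*Proof.* Put $s=(1-r^2)^{-1/2}$, so that $(1-r)s=\kappa$. Let $\eta^0$ be an independent centered Gaussian vector with covariance $s^2I$, and let $\eta^{k+1}=r\eta^k+\xi^{k+1}$. Each $\eta^k/s$ is standard Gaussian.

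For the recursion (2), put $z^k=Y^k+\xi^k+g$ and $b_k=\max_n(z_n^k-\eta_n^k-su_n)$. Applying $F^S$ to the inequality $z^k\le b_k\mathbf 1+su+\eta^k$ gives

$$b_{k+1}\le b_k+\max_n\Big[g_n+\kappa\big(Q_n^S(u+\eta^k/s)-u_n\big)\Big].$$

Since $\mathbb EM_k^S(g)\le\mathbb Eb_k+O(1)$, it follows that

$$V^S(g)\le\mathbb E\max_n\Big[g_n+\kappa\big(Q_n^S(u+\zeta)-u_n\big)\Big], \tag{16}$$

where $\zeta$ is a standard Gaussian vector.

If the median $Q_n^S(u+\zeta)$ exceeds $u_n+t_n$, then at least half of its $d$ inputs do. The sum of the signs of the inputs relative to that level is then nonnegative. These signs are independent, and their expected sum is the left side of (15). By Hoeffding's inequality, the event has probability at most $e^{-\nu^2d/2}=(2N)^{-8}$.

In every case, $Q_n^S(u+\zeta)-u_n-t_n\le N^3+2+\|\zeta\|_\infty$. A union bound and the Cauchy–Schwarz inequality give

$$\mathbb E\max_n\big(Q_n^S(u+\zeta)-u_n-t_n\big)_+\le(N^3+2+\sqrt N)\sqrt N\,(2N)^{-4}\le\frac1{8\sqrt N}\le\nu.$$

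Substituting this bound into (16) proves the lemma. ∎
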